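# Lower bounds for allocation of bandwidth and storage at fixed capacity

Claude

*Autonomous unpublished manuscript*

Each of $n$ requests asks for some units of a resource of capacity $K$ during a given period, and a most profitable set of requests is to be accepted. In bandwidth allocation any units will do, while in storage allocation they must be contiguous. For fixed $K$, Chen, Hassin and Tzur solved both problems in $O(n^{c+1})$ time, where $c=\min\{K,L\}$ and $L$ limits the number of requests served at once. We ask how far this exponent can be reduced. For $c\ge2$ and integer profits of at most $W$, we show that $O(n^{c-1}\min\{n,W\})$ time suffices after sorting. If $L<K$, the exponent of this bound is optimal under the Strong Exponential Time Hypothesis, all the way from unit to arbitrary profits. Without the limit $L$, the same hypothesis forces an exponent of at least $K-1$, even for deciding whether requests of sizes one and two can use the capacity completely. For that decision problem, we give a randomized algorithm whose exponent exceeds $K-1$ by an amount that tends to zero as $K$ grows.

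## 1. Introduction

An instance consists of a capacity $K$, a horizon $[0,T]$ and $n$ requests. Request $i$ has a period $[s_i,t_i)$ within the horizon, a size $d_i\le K$ and a weight $w_i$. All data are integers, sizes and weights are positive, and $W=\max_i w_i$. Weights are *proportional* if $w_i=(t_i-s_i)d_i$ for all $i$.

The Bandwidth Allocation Problem (BAP) asks for a set of requests of maximum weight whose total size is at most $K$ at every time. In the Storage Allocation Problem (SAP), each accepted request must also receive $d_i$ consecutive units among $1,\dots,K$, and requests with intersecting periods must receive disjoint units.

Chen et al. (2002) solved both problems by dynamic programming, and also allowed a limit $L$ on the number of accepted requests at any time. We include one more parameter, a lower bound $a$ on the sizes. At most

$$c=\min\{L,\lfloor K/a\rfloor\}$$

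requests can then be served at once, and their programs take $O(n^{c+1})$ time for fixed $K$. The original problems have $a=1$ and $L=\infty$. These programs also account for the large exponents in the running times of their approximation algorithms.

The approximation guarantees have since been improved. The BAP has a polynomial-time approximation scheme (Grandoni et al., 2022), and the SAP can be approximated within a factor below two (Mömke and Wiese, 2020). Less is known about exact solution. Unit sizes lead to a flow problem (Arkin and Silverberg, 1987). With unbounded capacity the BAP is strongly NP-hard (Chrobak et al., 2012), even with sizes of at most three (Folwarczný and Sgall, 2017). The closest earlier result is that of Ganian et al. (2024): the BAP with time-dependent capacities is W[1]-hard with respect to the largest capacity. This is evidence against a running time of $f(K)n^{O(1)}$, but it does not locate the exponent for any given $K$.

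We prove the following for both problems, with $K$, $L$ and $a$ fixed and $c\ge2$.

(i) They can be solved in $O(n^{c-1}\min\{n,W\})$ time after sorting.

(ii) Suppose $ca<K$. Under the Strong Exponential Time Hypothesis (SETH), the best possible exponent is exactly $c$ for general weights and $c-1$ for unit weights. For $W\le n^\gamma$, with $\gamma\in[0,1]$ rational, it is exactly $c-1+\gamma$.

(iii) For the original problems with $K\ge3$, the exponent is at least $K-1$ under SETH. This holds even for deciding whether requests of sizes one and two can use the capacity completely. For that decision problem the bound is tight up to a term that vanishes as $K$ grows. When $K=3$, its exponent equals that of matrix multiplication under the $k$-clique hypothesis.

Sections 2, 3 and 4 treat these results in turn. For the original problems with general weights, the gap between $K-1$ and $K$ remains open.

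## 2. Preliminaries and a faster dynamic program

Constants in $O(\cdot)$ may depend on $K$, and arithmetic on input numbers takes unit time. The *exponent* of a problem is the infimum of all $\theta$ such that some algorithm, possibly randomized with bounded error, finds the optimal value or the correct answer in $O(n^\theta)$ time.

We use two standard hypotheses, both for randomized algorithms. SETH (Impagliazzo and Paturi, 2001) implies that for no $\epsilon>0$ can satisfiability of CNF formulas with $\nu$ variables and $m$ clauses be decided in $2^{(1-\epsilon)\nu}(\nu+m)^{O(1)}$ time. The $k$-clique hypothesis (see Lincoln et al., 2018) states that, for fixed $k\ge3$, detecting a $k$-clique among $\nu$ vertices requires $\nu^{\omega k/3-o(1)}$ time. Here $\omega$ is the exponent of matrix multiplication.

We first refine the programs of Chen et al. (2002) in two ways. We skip periods in which nothing can be accepted. For small weights we also trade one coordinate of the state for the profit, as is customary for the knapsack problem.

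**Theorem 1.** *For $c\ge2$, the BAP and the SAP can be solved in $O(n^{c-1}\min\{n,W\})$ time once the endpoints are sorted.*

**Proof.** Replace the endpoints by their ranks $1,\dots,2n$, putting finish times before start times in a tie. The same pairs of periods intersect as before, so feasibility is unchanged.

A *label* $(t,P,v)$ represents a feasible solution of weight $v$ whose requests all start before $t$. The set $P$ consists of its requests with $t_i\ge t$, together with their positions in the case of the SAP. Call the label *promising* if the solution can be extended to an optimal one by requests that start at $t$ or later. This property depends only on the label. We store only labels with $|P|<c$.

Start from $(1,\emptyset,0)$ and process $t=1,\dots,2n$. Each label $(t,P,v)$ generates a label of time $t+1$ and value $v$, in which the request finishing at $t$, if any, is dropped from $P$. If $t=s_i$, then each feasible way of adding $i$ to $P$ gives a set $P'$ and one more label:

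- If $|P'|<c$, the label is $(t+1,P',v+w_i)$.
- If $|P'|=c$, let $j$ be the first request of $P'$ to finish. Nothing more can be accepted before $t_j$, and the label is $(t_j+1,P'\setminus\{j\},v+w_i)$.

Thus a label has at most $K+1$ successors, and a promising label has a promising successor. We prune the labels of time $t$ before expanding them.

*Case 1: $W\ge n$.* For each $P$, keep one label of largest value. There remain $O(n^{c-1})$ labels.

*Case 2: $W<n$.* Let $v^*$ be the largest value of a label of time $t$. Deleting the unfinished requests from its solution leaves a weight of at least $v^*-cW$ and frees the whole capacity. Labels with $v<v^*-cW$ are therefore not promising, and we discard them.

List each remaining $P$ in order of request index. Put two labels in the same class if their values are equal and their lists agree, except that the last entries may be different requests of the same size and position. In each class keep one label whose last request finishes earliest, or any one label if the list is empty. Every extension of a discarded label also extends the retained one. There remain $O(Wn^{c-2})$ labels.

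In both cases a promising label survives if there was one, so some label of time $2n+1$ is optimal. With a reusable table indexed by the sets $P$ or by the classes, pruning takes constant time per label. Summing over $t$ gives the bound. ■

## 3. The lower bound with spare capacity

Throughout this section, $c\ge2$ and $e=K-ca>0$. We use *narrow* requests of size $a$ and *wide* requests of size $a+e$. Since $ca+2e>K$, we have the following.

**Observation 1.** A feasible solution serves at most $c$ requests at a time. Whenever it serves exactly $c$, at most one of them is wide.

Competition for a spare unit also drives the reduction of Folwarczný and Sgall (2017), and splitting the variables of a formula into blocks follows Williams (2005) and Pătraşcu and Williams (2010). In our construction, $c$ chains of requests hold partial truth assignments in their starting times. The difficulty is that a chain could change its assignment by waiting, which unit weights do not penalize. We make wide requests shorter than narrow ones, and set deadlines so tight that all the time they can save is needed.

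**The construction**

Take a formula with $m\ge1$ clauses and $(c-1)p+cq$ variables, where $p,q\ge0$. Split the variables into blocks $X_1,\dots,X_{c-1}$ of size $p$ and $Y_1,\dots,Y_c$ of size $q$. Let $Q=2^q$, and let $\kappa$ be the least integer with $2^\kappa>m$.

The requests are grouped into rounds. Each *active* round has a positive *saving* $\delta$. The active rounds come in the following order.

1. *Loading rounds* $(j,\ell)$, for $1\le j<c$ and $\kappa\le\ell<\kappa+p$, with $\delta=2^\ell$.
2. One *clause round* for each clause, with $\delta=1$.
3. *Closing rounds* $(j,\ell)$, for $1\le j<c$ and $0\le\ell<\kappa+p$, with $\delta=2^\ell$.

Follow each active round by $2c$ *neutral* rounds. Add two further rounds at each end, and number all rounds $0,\dots,R-1$. Let $S$ be the sum of all savings, and put

$$G=2^{\kappa+p}-1,\qquad g_j^*=G\quad(j<c),\qquad g_c^*=S-(c-1)G .$$

The closing rounds alone save $(c-1)G$. Hence $0\le g_j^*\le S$ for all $j$, and $\sum_j g_j^*=S$.

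A *state* is an integer triple $\sigma=(j,g,v)$ with $1\le j\le c$, $0\le g\le S$ and $0\le v<Q$. It assigns the binary digits of $v$ to $Y_j$. If $j<c$, it also assigns the digits of $\lfloor g/2^\kappa\rfloor \bmod 2^p$ to $X_j$. Its *cell* and its *offset* are

$$u(\sigma)=j(S+1)-g,\qquad o(\sigma)=Q\,u(\sigma)+v .$$

The cell determines $j$ and $g$. With $D=Q(c(S+1)+1)$, we have $0<o(\sigma)<D$.

A request of round $r$ from $\sigma=(j,g,v)$ to $\sigma'=(j,g',v')$ has period

$$[\,rD+o(\sigma),\ (r+1)D+o(\sigma')\,)$$

and weight $B+v'-v$, where $B=c(Q-1)+1$. The instance contains the following requests, which are narrow unless stated otherwise.

- Round $0$ has the $c$ requests from $(j,0,0)$ to itself.
- Round $1$ has all requests from $(j,0,0)$ to $(j,0,v)$.
- Each active or neutral round has a request from every state to itself.
- Each active round with saving $\delta$ also has the wide requests from $(j,g,v)$ to $(j,g+\delta,v)$, where $g+\delta\le S$. In a clause round, such a request is included only if the partial assignment of $(j,g,v)$ satisfies the clause.
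- Round $R-2$ has all requests from $(j,g_j^*,v)$ to $(j,g_j^*,0)$.
- Round $R-1$ has the $c$ requests from $(j,g_j^*,0)$ to itself.

All weights lie between $1$ and $(c+1)Q$. If $q=0$, they all equal one.

**Lemma 1.** *If the BAP has a solution of weight at least $cRB$, then the formula is satisfiable.*

**Proof.** All requests of round $r$ contain the time $(r+1)D$, so at most $c$ of them are accepted. Only round 1 has weights above $B$, and its accepted requests have a total excess of at most $c(Q-1)<B$. Hence exactly $c$ requests are accepted in every round. In particular, rounds $0$ and $R-1$ are accepted in full. By Observation 1, at most one accepted request in each round is wide.

The $h$th earliest finish time accepted in round $r$ is no later than the $h$th earliest start time accepted in round $r+1$. Otherwise at least $h+(c-h+1)$ requests would be served at that start time. Link these two requests. The links partition the solution into $c$ chains, and the offset never decreases at a link. Consequently neither does the cell.

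The sum of the $c$ cells is smaller in round $R-1$ than in round $0$ by exactly $\sum_j g_j^*=S$. A narrow request preserves the cell, and a wide request decreases it by the saving of its round. All the savings together amount to $S$. Therefore every active round has an accepted wide request, and no link changes the cell.

It follows that $v$ never decreases at a link. Each chain begins and ends with $v=0$, so the total weight is $cRB$ minus the sum of the increases of $v$ at links. These increases must all be zero. Thus no link changes the state.

We now have one chain for each $j$. When the clause rounds begin, its value of $g$ is a multiple of $2^\kappa$. During these rounds $g$ grows by at most $m<2^\kappa$ and $v$ is constant, so the partial assignment of the chain does not change. The $c$ partial assignments form one truth assignment. The wide request accepted in each clause round shows that it satisfies that clause. ■

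**Lemma 2.** *If the formula is satisfiable, then the SAP has a solution of weight $cRB$.*

**Proof.** Let the integers $x_j$ and $v_j$ encode a satisfying assignment on $X_j$ and $Y_j$. We build $c$ chains without gaps. Chain $j$ moves to $(j,0,v_j)$ in round 1. In each active round, exactly one chain takes a wide request, as follows.

In loading round $(j,\ell)$ it is chain $j$ if digit $\ell$ of $2^\kappa x_j$ is one, and chain $c$ otherwise. In a clause round it is any chain whose partial assignment satisfies the clause. After these rounds, chain $j<c$ has a value $g_j\le2^\kappa(2^p-1)+m\le G$. In closing round $(j,\ell)$ the wide request goes to chain $j$ if digit $\ell$ of $G-g_j$ is one, and to chain $c$ otherwise.

Each chain $j<c$ now has $g=G$. Since all savings were used, chain $c$ has $g=g_c^*$. All chains can therefore be completed, with total weight $cRB$. At most $c\le L$ requests are served at once.

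It remains to place the requests. Choose $z_r\in\{1,\frac32,2,\dots,c\}$ such that $|z_r-z_{r+1}|\le\frac12$, and $z_r=j$ whenever chain $j$ is wide in round $r$. The neutral rounds make this possible. Give the request $i$ of chain $j$ in round $r$ the units $y+1,\dots,y+d_i$, where

$$y=\begin{cases}(j-1)a & \text{if } j\le z_r,\\ (j-1)a+e & \text{if } j>z_r.\end{cases}$$

Its highest unit is $ja$ if $j<z_r$, and is at most $ja+e\le K$ in any case.

Consider requests of chains $j<j'$ in rounds $r$ and $r'$, respectively. They can share a unit only if $j\ge z_r$ and $j'\le z_{r'}$. Then $z_{r'}-z_r\ge1$, so $|r-r'|\ge2$ and their periods are disjoint. Requests of the same chain also have disjoint periods. ■

**Theorem 2.** *Assume SETH, and let $c\ge2$ and $ca<K$. For every rational $\gamma\in[0,1]$, the BAP and the SAP restricted to $W\le n^\gamma$ have exponent exactly $c-1+\gamma$. With unrestricted weights their exponent is exactly $c$. The lower bounds need only the two sizes $a$ and $K-(c-1)a$.*

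**Proof.** The upper bounds follow from Theorem 1. Put $\theta=c-1+\gamma$. If $\theta=1$, the lower bound is just the time needed to read the input, so let $\theta>1$.

Given a formula with $\nu$ variables, take $h=\lceil\nu/\theta\rceil+1$, $q=\lfloor\gamma h\rfloor$ and $p=h-q$. Then $(c-1)p+cq\ge\theta h-1\ge\nu$, and we add dummy variables to obtain equality. We have $R=O(p+m)$ and $2^{\kappa+p}\le S+1=O(m2^p)$. Hence

$$m2^h\le n\le 2^{\nu/\theta}(\nu+m)^{O(1)} .$$

The upper estimate also bounds the time needed to build the instance. If $\gamma=0$, then $W=1$. Otherwise we first repeat clauses until $m^\gamma\ge c+1$, which gives $W\le(c+1)2^{\gamma h}\le n^\gamma$.

Every SAP solution is a BAP solution. By Lemmas 1 and 2, the optimum of either problem is at least $cRB$ if and only if the formula is satisfiable. An $O(n^{\theta-\epsilon})$ algorithm, with $0<\epsilon\le\theta-1$, would thus decide satisfiability in $2^{(1-\epsilon/\theta)\nu}(\nu+m)^{O(1)}$ time, contrary to SETH. ■

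Taking $a=1$ and $a=2$ gives two special cases. The first is the generalized problem of Chen et al. (2002).

**Corollary 1.** *Assume SETH. With a limit $2\le L<K$, both problems have exponent $L$ for general weights and $L-1$ for unit weights. With no such limit, sizes two and three, and odd $K\ge5$, the corresponding exponents are $(K-1)/2$ and $(K-3)/2$.*

## 4. The lower bound without spare capacity

The case $ca=K$ remains. We treat the original problems, in which $a=1$ and $L=\infty$. The lower bounds carry over to other values of $a$, with $c$ in place of $K$, by scaling the sizes.

Call a solution *full* if it uses all $K$ units throughout $[0,T)$. With proportional weights this means that its weight is $KT$. Any lower bound for deciding whether a full solution exists therefore applies to the optimization problems.

### 4.1. The reductions

A *program* acts on $K$ tracks, each of which holds a state that is initially blank. It consists of a sequence of steps. A step names one track or two adjacent tracks, and lists its *moves*. A move gives an old and a new state for each named track. A *run* performs one move from each step, and the old states of that move must be the current ones. The *size* of the program is its total number of moves.

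The next lemma views a full solution as an all-or-nothing flow. Such flows have been studied with pathwidth as the parameter (Bodlaender et al., 2022), whereas here it is the flow value that is fixed.

**Lemma 3.** *A program of size $M$ can be turned, in $O(M\log M)$ time, into $O(M)$ requests of sizes one and two such that the following are equivalent: the program has a run; the SAP has a full solution; the BAP has a full solution.*

**Proof.** We create nodes one by one and number them $0,\dots,T$ in order of creation. An arc from $s$ to $t$ stands for a request with period $[s,t)$. Each track has a current *layer* of nodes, which represent states.

Create a source. For each track, create a layer with one blank node and a unit arc to it from the source. Then treat the steps in order. Delete any move that has an old state missing from the current layer of its track. For each remaining move create an entry node and an exit node, joined by an arc whose size is the number of named tracks. Next create a new layer for each named track, with one node for each of its new states. For each move and each named track, add unit arcs from the old state to the entry and from the exit to the new state. Finally create a sink, with unit arcs to it from all nodes of the last layers.

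A run traces a path from source to sink for each track $j$. Place this path in unit $j$. Each arc of size two on these paths is shared by two adjacent tracks, so we obtain a full SAP solution. This is also a full BAP solution.

Conversely, a full BAP solution contains all $K$ source arcs. At each inner node the accepted sizes entering and leaving are equal, since the load is constant. Applied to entry and exit nodes, this shows that the arcs of a move are either all accepted or all rejected.

Suppose each current layer receives exactly one unit, as is true initially. Every accepted move of the next step draws one unit from each layer that the step names, and these layers have no other outgoing arcs. So exactly one move is accepted, its old states are those that received the units, and each new layer receives exactly one unit. By induction the accepted moves form a run. ■

In our programs, track 1 holds a *messenger* and the other tracks hold *registers*. A *tour* consists of steps on the pairs $(1,2),\dots,(K-1,K)$, followed by steps on the same pairs in reverse order. In each step the two tracks exchange their contents. The messenger thus passes every register, and everything returns to its place. By choosing the moves, we can let a register alter the messenger or refuse to let it pass. The size of a tour is at most $2K$ times the number of messenger states times the largest number of register states.

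**Theorem 3.** *Let $K\ge3$. For both the BAP and the SAP with sizes one and two, deciding whether a full solution exists has exponent at least $K-1$ under SETH, and at least $\omega K/3$ under the $k$-clique hypothesis.*

**Proof.** Given a formula, split its $\nu$ variables into $K-1$ nearly equal blocks. Each register chooses an assignment to one block, and the messenger is set to 0. For each of the $m$ clauses, the messenger makes a tour in which it becomes 1 on passing a register that satisfies the clause. Then follows a step whose only move changes the messenger from 1 to 0. A run exists if and only if the formula is satisfiable, and the size is $O(m2^{\nu/(K-1)})$. Lemma 3 gives the first bound.

Now take a graph with $\nu$ vertices and a fixed integer $h$. We look for a clique of size $Kh$. Each register chooses a list of $h$ vertices, and we denote the list on track 2 by $A=(a_1,\dots,a_h)$.

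A *test* checks that all $(K-1)h$ entries are pairwise adjacent. For each pair of entries, the messenger chooses an ordered pair of adjacent vertices and makes a tour. It is allowed to pass only if the two entries agree with its choice, and afterwards it becomes blank again. A test has size $O(\nu^{h+2})$.

After one test we replace $A$ by a new list, adapting the reduction from cliques to cycles of Lincoln et al. (2018).

1. A step on tracks 1 and 2 changes $(\text{blank},A)$ into $(A,A)$.
2. On track 1, for $\ell=1,\dots,h$, replace $a_\ell$ by any vertex adjacent to all of $a_\ell,\dots,a_h$.
3. On track 2, for $\ell=h,\dots,1$, replace $a_\ell$ by any vertex adjacent to all of $a_1,\dots,a_{\ell-1}$.
4. A step on tracks 1 and 2 has only the moves from $(A',A')$ to $(\text{blank},A')$.

Each condition refers to vertices still present on its track, so each step has at most $\nu^{h+1}$ moves. Together these steps can turn $A$ into $A'$ exactly when every entry of $A$ is adjacent to every entry of $A'$. We finish with a second test.

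A run exists if and only if $A$, $A'$ and the other $K-2$ lists can be chosen to form a clique. By Lemma 3, an $O(n^\theta)$ algorithm with $\theta>1$ detects $Kh$-cliques in $O(\nu^{\theta(h+2)})$ time. The hypothesis gives $\theta(h+2)\ge\omega Kh/3$ for every $h$, and hence $\theta\ge\omega K/3$. ■

### 4.2. A nearly matching algorithm

We now show that Theorem 3 leaves little room for improvement. Let $\omega_K$ be the exponent, over the rationals, of multiplying an $n\times n$ matrix by an $n\times n^{K-2}$ matrix. Then $\omega_3=\omega$ and $K-1\le\omega_K\le K-3+\omega$. Lotti and Romani (1983) proved that $\omega_K-(K-1)\to0$ as $K\to\infty$.

We count systems of paths and correct for their collisions algebraically. Akmal et al. (2024) use a correction of this kind for two disjoint shortest paths.

Assume proportional weights. Arrange nodes for $0$, for the $2n$ endpoints and for $T$ in time order, breaking ties as in Section 2. Join each node to the next by an *idle arc* whose length is their time difference. Add an arc for each request, and number the requests in the order of their start nodes.

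Consider $K$ paths from the first node to the last, one for each unit. Let $J_i$ be the set of units whose path uses request $i$. Put $\chi_i(J)=1$ if $J$ is empty or consists of $d_i$ units, which must be consecutive in the case of the SAP. Put $\chi_i(J)=0$ otherwise. Summing over all such systems of paths, define

$$Z=\sum X^{\text{total idle length}}\prod_{i=1}^n\chi_i(J_i).$$

Each non-zero term describes a feasible solution, whose weight is $KT$ minus the total idle length. Every feasible solution occurs; for the BAP, give free units to the accepted requests in order of their start times. Hence the lowest power of $X$ in $Z$ is $KT-\mathrm{OPT}$, where OPT is the optimal value. A path is determined by its request arcs, so no coefficient exceeds $2^{Kn}$.

**Lemma 4.** *For $K\ge3$ and $\epsilon>0$, the polynomial $Z$ can be computed from the monomials of the idle arcs by $O(n^{\omega_K+\epsilon})$ ring operations, using a fixed finite set of rational constants.*

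**Proof.** Let $\beta_i=1$ if $d_i=1$, and $\beta_i=0$ otherwise. With $0^0=1$, define

$$\mu_i(H)=\sum_{J\subseteq H}(-\beta_i)^{|H\setminus J|}\chi_i(J).$$

The binomial theorem gives $\chi_i(J)=\sum_{H\subseteq J}\mu_i(H)\beta_i^{|J\setminus H|}$. Note that $\mu_i(\emptyset)=1$, and that $\mu_i(H)=0$ if $|H|=1$.

Let $M(j,i)$ be the sum of $X^{\text{idle length}}$ over all paths from the finish node of $j$ to the start node of $i$ that use only idle arcs and requests of size one. Here $j=0$ denotes the first node and $i=\infty$ the last. The network is acyclic and has $O(n)$ arcs, so all these sums take $O(n^2)$ operations. Substituting the expansion of $\chi_i$, and cutting path $k$ at the requests $i$ with $k\in H_i$, we get

$$Z=\sum_{H_1,\dots,H_n}\ \prod_{i=1}^n\mu_i(H_i)\ \prod_{k=1}^K\ \prod_{(j,i)}M(j,i).$$

The last product is over consecutive elements $j<i$ of $\{0,\infty\}\cup\{i:k\in H_i\}$.

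Group the terms by the vector $x$ with $x_k=\max(\{0\}\cup\{i:k\in H_i\})$. Let $F(x)$ be the sum of a group without the final factors $M(x_k,\infty)$, so that

$$Z=\sum_xF(x)\prod_kM(x_k,\infty),\qquad F(0,\dots,0)=1.$$

If $y$ attains its maximum $i\ge1$ exactly on the set $H$, then

$$F(y)=\mu_i(H)\sum_xF(x)\prod_{k\in H}M(x_k,i),\tag{1}$$

where $x$ ranges over the vectors with maximum below $i$ that agree with $y$ outside $H$. In particular, $F(y)=0$ unless the maximum is attained at least twice. Only $O(n^{K-1})$ entries need to be stored.

Extend the index range $0,\dots,n$ to length $U=O(n)$, a power of two, setting $\mu_i$ and $M$ to zero on the new indices. We evaluate (1) recursively. For a range of length $2b$, first finish all entries whose maximum is in its left half. Add their contributions to the entries whose maximum is in its right half, and then recurse on the right half. Each contribution is added once, at a time when its source is final.

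For the middle step, fix the sets $G$ and $H$ on which $x$ and $y$ attain their maxima $j$ and $i$. There are $O(1)$ choices, and $|G|,|H|\ge2$. Write $F(x)=F_G(j,\xi,z)$, where $\xi$ lists the coordinates in $H\setminus G$ and $z$ those outside $G\cup H$. Set this entry to zero unless all coordinates of $\xi$ and $z$ are below $j$. Together, $\xi$ and $z$ have at most $K-2$ coordinates. Define

$$E(i,j,z)=M(j,i)^{|G\cap H|}\sum_\xi F_G(j,\xi,z)\prod_{k\in H\setminus G}M(\xi_k,i).$$

We must add $\mu_i(H)E(i,j,z)$ to $F(y)$, where $y$ equals $i$ on $H$, $j$ on $G\setminus H$, and $z$ elsewhere.

*Case 1: $G=H$.* Here $\xi$ is empty and $y$ does not depend on $j$. The required sums $\sum_jE(i,j,z)$ form the product of a $b\times b$ matrix and a $b\times U^{K-2}$ matrix.

*Case 2: $G\ne H$.* Now $z$ has at most $K-3$ coordinates. If $\xi$ is empty, we compute the at most $b^2U^{K-3}$ values directly. Otherwise we first sum over one coordinate of $\xi$. This is the product of a $b\times U$ matrix and a matrix with at most $bU^{K-3}$ columns. The result has at most $b^2U^{K-3}$ entries, and one pass over them completes the summation.

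Either product splits into at most $(U/b)^{K-2}$ products of a $b\times b$ matrix and a $b\times b^{K-2}$ matrix. The middle step therefore costs $O((U/b)^{K-2}b^{\omega_K+\epsilon})$ operations, which also covers the direct work. There are $U/(2b)$ ranges of length $2b$. Since $\omega_K\ge K-1$, the sum of $(U/b)^{K-1}b^{\omega_K+\epsilon}$ over the powers of two $b<U$ is $O(U^{\omega_K+\epsilon})$. ■

**Theorem 4.** *Let $K\ge3$ and $\epsilon>0$. For the original BAP and SAP with proportional weights and any given integer $\Delta\ge0$, a bounded-error randomized algorithm decides whether $\mathrm{OPT}\ge KT-\Delta$, and if so finds the value OPT, in $O(n^{\omega_K+\epsilon}(\Delta+1)^2)$ time.*

**Proof.** We may assume that $n$ exceeds a suitable constant. Choose a prime uniformly from $[n^2,2n^2]$, using a sieve. It divides none of the denominators in Lemma 4, so we can compute $Z$ modulo this prime and modulo $X^{\Delta+1}$. Each ring operation takes $O((\Delta+1)^2)$ time, and the lowest surviving power, if any, gives the answer.

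An error occurs only if the prime divides the lowest non-zero coefficient of $Z$. That coefficient has at most $Kn$ prime factors, while there are $\Omega(n^2/\log n)$ primes to choose from. ■

Setting $\Delta=0$ and comparing with Theorem 3, we arrive at the following.

**Corollary 2.** *Consider deciding whether the BAP, or the SAP, has a full solution for a fixed $K\ge3$. Under SETH its exponent lies between $K-1$ and $\omega_K$, and is thus $K-1+o(1)$ as $K\to\infty$. Under the $k$-clique hypothesis, its exponent for $K=3$ is exactly $\omega$.*
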